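\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bud}{\mathcal{B}}
\newcommand{\wm}{\prec_w}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Optimal Attacks against Subspace Learning under General Budgets and Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far an adversary who sees a data matrix can move its principal subspace. Li, Lai and Cui answered this question for the largest principal angle and a Frobenius norm budget, with and without a rank-one constraint. We first solve it for the largest angle under every budget that limits the singular values of the attack, including any unitarily invariant norm with any rank constraint. We then treat all principal angles together. Whenever the budget is too small to create a right angle, we obtain the exact optimum, for each data matrix, of every convex, symmetric and nondecreasing function of the angles or of their squared sines. This covers the chordal, geodesic, Procrustes and Fubini--Study distances. For a $k$-dimensional subspace, an optimal attack rotates the $(k+1-i)$th principal component towards the $(k+i)$th, using at most two of its own singular values for each rotation. Finally, we derive closed-form strategies for the nuclear, Frobenius and spectral norms.
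\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is often the first stage of a regression, detection or classification system, and any error in the learned subspace is passed on to the later stages. Robust versions of PCA protect against sparse corruptions \cite{candes}. In security applications, one also needs to know the damage that can be done by an adversary who reads the data and then alters every entry.

Li, Lai and Cui \cite{llc} formulated this problem as follows. The learner computes the $k$ leading principal components of $X+E$, where $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. The adversary chooses $E$ with $\|E\|_F\le\eta$ to maximize the Asimov distance, that is, the largest principal angle $\theta_1$ between the clean and the learned subspaces. They gave the optimal rank-one attack and the optimal attack of unrestricted rank. Both act only on the $k$th and $(k+1)$th singular vectors.

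In this paper, we lift the restrictions to one norm and to one angle. Our first result concerns the budget. If the two largest singular values $s_1\ge s_2$ of $E$ satisfy $s_1+s_2<\sigma_k-\sigma_{k+1}$, then
\begin{equation}\label{eq:intro}
\theta_1\le\frac12\arcsin\frac{s_1+s_2}{\sigma_k-\sigma_{k+1}}
+\frac12\arcsin\frac{s_1-s_2}{\sigma_k+\sigma_{k+1}} .
\end{equation}
When $k$ is less than both dimensions of $X$, equality is attainable for every $X$ and every such $(s_1,s_2)$, and all other values of $(s_1,s_2)$ allow a right angle. This settles the Asimov problem for all unitarily invariant norms and all ranks. The two optimal values of \cite{llc} are special cases.

Our main result concerns the distance. The largest angle does not distinguish an attack that disturbs one direction from an attack that disturbs many. Below the threshold just described, we show that the whole vector of angles is weakly majorized by that of an explicit attack acting on the nested pairs $(\sigma_k,\sigma_{k+1}),(\sigma_{k-1},\sigma_{k+2}),\ldots$. For a large class of distances, the matrix problem then reduces exactly to assigning the singular values of $E$ to these pairs. Above the threshold we solve only the Asimov problem, and we show by an example that the reduction can fail there for the chordal distance.

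Apart from \cite{llc}, the closest works on adversarial learning are \cite{pimentel} and \cite{lllw}. They study the insertion of a single sample, under the Asimov and the chordal distance respectively. The work \cite{awasthi} studies estimation when each sample is perturbed in an $\ell_q$ norm. Our problem also belongs to matrix perturbation theory. The bounds of Davis and Kahan \cite{dk} and Wedin \cite{wedin}, and the refinements in \cite{yws,cz}, control a norm of a function of the angles through the spectral separation at the boundary of the subspace. In particular, the case $s_1=s_2$ of \eqref{eq:intro} is the singular subspace form of the $\sin2\theta$ theorem of \cite{dk}, and we do not claim it as new. The coupled equations from which our proof starts go back to Stewart \cite{stewart}; see \cite{lw} for related exact formulas. Majorization bounds involving principal angles of self-adjoint problems appear in \cite{msz}. In contrast with these bounds, ours use the individual singular values of both $X$ and $E$, and give the exact worst case for each $X$.

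Section~\ref{sec:form} states the problem. Section~\ref{sec:nested} constructs the nested attacks and compares them with arbitrary ones. Section~\ref{sec:opt} derives the optimal strategies, and Section~\ref{sec:ex} evaluates them for specific budgets. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
Let $X\in\R^{d\times n}$ have singular values $\sigma_i$ and orthonormal bases of left and right singular vectors $u_1,\ldots,u_d$ and $v_1,\ldots,v_n$. We set $\sigma_i=0$ for $i>\min(d,n)$ and $v_i=0$ for $i>n$. We assume $\sigma_k>\sigma_{k+1}$, so that the clean subspace $\mathrm{span}(u_1,\ldots,u_k)$ is well defined. We also assume $1\le k<\min(d,n)$, except in Section~\ref{sec:full}, which treats $k=n<d$. Write
\[
\delta_\pm=\sigma_k\pm\sigma_{k+1},\qquad m=\min(k,d-k),\qquad m'=\min(m,n-k),
\]
\[
a_i=\sigma_{k+1-i},\qquad b_i=\sigma_{k+i}\qquad(1\le i\le m).
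\]
Note that $m+m'\le\min(d,n)$.

For an attack $E$, let $s(E)=(s_1(E),s_2(E),\ldots)$ list its singular values in nonincreasing order. Let $\theta(E)=(\theta_1,\ldots,\theta_m)$ list, in nonincreasing order, the $m$ largest principal angles between the leading $k$-dimensional left singular subspaces of $X$ and $X+E$. The remaining angles are zero. If the subspace of $X+E$ is not unique, the adversary may choose it.

\begin{definition}
A \emph{budget} is a nonempty compact set $\Bud\subset\R^{d\times n}$ such that $E\in\Bud$ and $s(E')\le s(E)$ entrywise imply $E'\in\Bud$. An attack is \emph{subcritical} if $s_1(E)+s_2(E)<\delta_-$. A budget is subcritical if all its members are.
\end{definition}

Balls of unitarily invariant norms or Schatten quasi-norms are budgets. So are their intersections with each other and with rank constraints.

\begin{definition}
A distance $D$ is \emph{admissible} if $D(\theta)=g(\Phi(\theta))$ (type I) or $D(\theta)=g(\Phi(\sin^2\theta))$ (type II). Here $g$ is continuous and nondecreasing, and $\Phi$ is continuous, convex, invariant under permutations and nondecreasing in each variable, on $[0,\pi/2)^m$ or $[0,1)^m$ respectively.
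\end{definition}

Type I contains every symmetric norm of the angles, and hence the metrics of \cite{qzl}. The classical distances listed in \cite{yl} are of type II:
\begin{center}
\begin{tabular}{ll}
Distance & $\Phi(z)$, where $z=\sin^2\theta$\\ \hline
Asimov, projection, spectral & $\max_i z_i$\\
chordal & $\sum_i z_i$\\
geodesic & $\sum_i\arcsin^2\sqrt{z_i}$\\
Procrustes & $\sum_i(1-\sqrt{1-z_i})$\\
Binet--Cauchy, Fubini--Study, Martin & $-\sum_i\log(1-z_i)$
\end{tabular}
\end{center}
The adversary's problem is
\begin{equation}\label{opt}
\max_{E\in\R^{d\times n}}\ D(\theta(E))\qquad\text{s.t.}\quad E\in\Bud .
\end{equation}

Functions, products and quotients of vectors are taken entrywise, and vectors are padded with zeros when necessary. We call a vector \emph{ordered} if it is nonnegative and nonincreasing. We write $p\wm q$ if, for each $j$, the sum of the $j$ largest entries of $p$ is at most that of $q$. We use four standard facts; see \cite[Ch.~3]{hj} and \cite{moa}.
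\begin{itemize}
\item[(F1)] (Fan, Horn) $s(M+N)\wm s(M)+s(N)$ and $s(MN)\wm s(M)s(N)$ for matrices of compatible sizes.
\item[(F2)] (Mirsky) $|s(M)-s(N)|\wm s(M-N)$.
\item[(F3)] If $p\wm q$, then $p\le p'$ for some $p'$ in the convex hull of the permutations of $q$. Hence $\Phi(p)\le\Phi(q)$ for convex, permutation invariant, nondecreasing $\Phi$. In particular, convex nondecreasing scalar functions preserve $\wm$.
\item[(F4)] (Summation by parts) If the partial sums of $\omega$ are nonnegative and $p$ is ordered, then the partial sums of $p\,\omega$ are nonnegative. Hence relations $\wm$ between ordered vectors can be multiplied, as well as added.
\end{itemize}
By (F2), every subcritical attack satisfies
\begin{equation}\label{eq:gap}
s_k(X+E)-s_{k+1}(X+E)\ge\delta_--s_1(E)-s_2(E)>0 .
\end{equation}
Its leading left and right singular subspaces are therefore unique and depend continuously on $E$.

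\section{Nested adversarial strategies}\label{sec:nested}
In this section, we build a family of attacks whose angles can be computed exactly. We then show that this family dominates all subcritical attacks.

\subsection{Construction}
For numbers $x,y\ge0$ with $x+y<a_i-b_i$, define
\begin{equation}\label{eq:F}
F_i(x,y)=\frac12\arcsin\frac{x+y}{a_i-b_i}+\frac12\arcsin\frac{x-y}{a_i+b_i}.
\end{equation}
Call two nonnegative vectors $x,y\in\R^m$ \emph{feasible} if $y_i=0$ for $i>m'$ and any two of their $2m$ entries have sum less than $\delta_-$. For such vectors put
\begin{equation}\label{eq:phichi}
\varphi_i=F_i(x_i,y_i),\quad \chi_i=F_i(y_i,x_i),\quad
\alpha_i=\varphi_i+\chi_i,\quad \beta_i=\varphi_i-\chi_i .
\end{equation}
Then $(a_i-b_i)\sin\alpha_i=x_i+y_i$ and $(a_i+b_i)\sin\beta_i=x_i-y_i$. Thus $|\beta_i|\le\alpha_i<\pi/2$, both $\varphi_i$ and $\chi_i$ lie in $[0,\pi/2)$, and
\begin{equation}\label{eq:xy}
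\begin{aligned}
x_i&=a_i\sin\varphi_i\cos\chi_i-b_i\cos\varphi_i\sin\chi_i,\\
y_i&=a_i\cos\varphi_i\sin\chi_i-b_i\sin\varphi_i\cos\chi_i .
\end{aligned}
\end{equation}
Rotate the $i$th pair of left singular vectors by $\varphi_i$ and the $i$th pair of right singular vectors by $\chi_i$:
\begin{align*}
q_i&=\cos\varphi_i\,u_{k+1-i}+\sin\varphi_i\,u_{k+i},&
q_i'&=-\sin\varphi_i\,u_{k+1-i}+\cos\varphi_i\,u_{k+i},\\
w_i&=\cos\chi_i\,v_{k+1-i}+\sin\chi_i\,v_{k+i},&
w_i'&=-\sin\chi_i\,v_{k+1-i}+\cos\chi_i\,v_{k+i}.
\end{align*}
For $i>m'$ we have $b_i=y_i=\chi_i=0$ and $w_i'=0$. The \emph{nested attack} is
\begin{equation}\label{eq:attack}
E(x,y)=\sum_{i=1}^m\big(x_i\,q_i'w_i^\top+y_i\,q_iw_i'^\top\big).
\end{equation}
Its nonzero singular values are the nonzero entries of $x$ and $y$, so it is subcritical.

By \eqref{eq:xy}, $q_i'^\top Xw_i=-x_i$ and $q_i^\top Xw_i'=-y_i$. The attack thus cancels the off-diagonal entries of $X$ in the rotated bases. It replaces the terms $a_iu_{k+1-i}v_{k+1-i}^\top+b_iu_{k+i}v_{k+i}^\top$ of $X$ by
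\begin{equation}\label{eq:block}
\lambda_i^+q_iw_i^\top+\lambda_i^-q_i'w_i'^\top,\qquad
\lambda_i^\pm=\frac{(a_i+b_i)\cos\beta_i\pm(a_i-b_i)\cos\alpha_i}{2}\ge0 .
\end{equation}

We must check that PCA selects the vectors $q_i$. Replace $(x,y)$ by $(\tau x,\tau y)$ with $0\le\tau\le1$. Consider the smallest of the $k$ singular values $\sigma_1,\ldots,\sigma_{k-m},\lambda_1^+,\ldots,\lambda_m^+$, minus the largest of the other singular values. This difference is continuous in $\tau$ and positive at $\tau=0$. It cannot vanish, by \eqref{eq:gap}. Hence the learned subspace is spanned by $u_1,\ldots,u_{k-m},q_1,\ldots,q_m$, which proves the following.

\begin{proposition}\label{prop:nested}
For feasible $x,y$, the entries of $\theta(E(x,y))$ are, up to order, $F_1(x_1,y_1),\ldots,F_m(x_m,y_m)$.
\end{proposition}

\subsection{Comparison with an arbitrary attack}
The next theorem is the central step of the paper.

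\begin{theorem}\label{thm:maj}
Let $E$ be subcritical, and let $P$ and $Q$ be the orthogonal projectors onto the leading $k$-dimensional left and right singular subspaces of $X+E$. Let $x$ and $y$ consist of the first $m$ singular values of $(I-P)EQ$ and $PE(I-Q)$, respectively. Then $x,y$ are feasible, $(x,y)\wm s(E)$, and the vector $\varphi=(F_i(x_i,y_i))_{i=1}^m$ is ordered and satisfies
\[
\theta(E)\wm\varphi,\qquad \sin^2\theta(E)\wm\sin^2\varphi .
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:maj}.
\end{proof}

To optimize over $x$ and $y$, we use the symmetrized functions
\[
f_i(x,y)=\max\{F_i(x,y),F_i(y,x)\}=F_i\big(\max(x,y),\min(x,y)\big).
\]

\begin{lemma}\label{lem:f}
On the triangle $x,y\ge0$, $x+y<\delta_-$, the functions $f_i$ and $\sin^2f_i$ are convex and nondecreasing in each variable. Moreover, $f_i\le f_1$.
\end{lemma}
\begin{proof}
Drop the index and write $2f=\alpha+\beta$, where $\sin\alpha=(x+y)/(a-b)$, $\sin\beta=|x-y|/(a+b)$ and $0\le\beta\le\alpha<\pi/2$. For $x>y$, the derivatives of $2f$ in $x$ and $y$ are
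\[
\frac1{(a-b)\cos\alpha}\pm\frac1{(a+b)\cos\beta}\ge0 .
\]
Symmetry and continuity give monotonicity on the triangle. The function $2f$ is nonincreasing in $a$, and its derivative in $b$ is $\tan\alpha/(a-b)-\tan\beta/(a+b)\ge0$. Hence $f_i\le f_1$. Convexity of $f$ holds because $\arcsin$ is convex and increasing on $[0,1)$.

Now let $p=\sin\alpha=(x+y)/(a-b)$ and $q=\sin\beta=(x-y)/(a+b)$, allowing $\beta<0$. These are linear in $(x,y)$, and
\[
2\sin^2F=1+pq-\sqrt{(1-p^2)(1-q^2)} .
\]
The Hessian in $(p,q)$ has diagonal entries $\cos\beta/\cos^3\alpha$ and $\cos\alpha/\cos^3\beta$, and off-diagonal entry $\cos(\alpha+\beta)/(\cos\alpha\cos\beta)$. It is positive semidefinite. Thus $\sin^2f$ is the maximum of two convex functions.
\end{proof}

\section{Optimal adversarial strategy under a general budget}\label{sec:opt}
We now solve \eqref{opt}, first for the largest angle and then for all admissible distances.

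\subsection{Case with the Asimov distance}
There are two cases, according to the size of the budget.

\noindent\textbf{Case 1:} Some member of $\Bud$ has $s_1+s_2\ge\delta_-$. Scale $(s_1,s_2)$ down to $(x,y)$ with $x+y=\min(s_1+s_2,2\delta_-)$, and take
\[
E=x\,u_{k+1}v_{k+1}^\top-y\,u_kv_k^\top\in\Bud .
\]
Since $\sigma_{k+1}+x\ge\sigma_k-y\ge0$, the vector $u_{k+1}$ belongs to a leading subspace of $X+E$. It belongs to every such subspace if $s_1+s_2>\delta_-$. Hence $\theta_1=\pi/2$.

\noindent\textbf{Case 2:} $\Bud$ is subcritical. Let $E\in\Bud$ have singular values $s_i$. In Theorem~\ref{thm:maj} we have $(x_1,y_1)\wm(s_1,s_2)$. By Lemma~\ref{lem:f} and (F3),
\[
\theta_1\le f_1(x_1,y_1)\le F_1(s_1,s_2),
\]
which is \eqref{eq:intro}. The nested attack with $x=(s_1,0,\ldots,0)$ and $y=(s_2,0,\ldots,0)$ lies in $\Bud$ and attains this value. Together, the two cases give the following theorem.

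\begin{theorem}\label{thm:asimov}
For every budget $\Bud$,
\[
\max_{E\in\Bud}\theta_1(E)=
\begin{cases}
\displaystyle\max_{E\in\Bud}F_1\big(s_1(E),s_2(E)\big),&\text{if $\Bud$ is subcritical},\\[2mm]
\pi/2,&\text{otherwise}.
\end{cases}
\]
The maximum is attained by an attack of rank at most two.
\end{theorem}

\subsection{Case with a general admissible distance}
When all angles count, the adversary must decide where to spend each singular value. A \emph{pairing} of an ordered vector $s$ is a pair of ordered vectors $x,y\in\R^m$ such that $x\ge y$, $y_i=0$ for $i>m'$, and $(x_1,\ldots,x_m,y_1,\ldots,y_{m'})$ is a permutation of $(s_1,\ldots,s_{m+m'})$. For instance, when $m=m'=2$, the only pairings are $x=(s_1,s_2)$, $y=(s_3,s_4)$ and $x=(s_1,s_3)$, $y=(s_2,s_4)$. For $s_1+s_2<\delta_-$, define the finite maximum
\[
D^*(s)=\max_{\text{pairings }(x,y)\text{ of }s}D\big(F_1(x_1,y_1),\ldots,F_m(x_m,y_m)\big).
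\]

\begin{theorem}\label{thm:main}
Let $D$ be admissible, and let $s\in\R^{\min(d,n)}$ be ordered with $s_1+s_2<\delta_-$. Every $E$ with $s(E)\wm s$ satisfies
\[
D(\theta(E))\le D^*(s).
\]
Equality holds for the nested attack \eqref{eq:attack} of a maximizing pairing, whose singular values are at most $s$ entrywise. Consequently, for every subcritical budget $\Bud$, problem \eqref{opt} is solved by a nested attack, and its optimal value is $\max_{E\in\Bud}D^*(s(E))$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\subsection{Case with $k=n<d$}\label{sec:full}
This case is simpler, since PCA returns the whole column space. Suppose $s_1(E)<\sigma_n$, so that $X+E$ has rank $n$. Let $X=U_1AV^\top$ be the compact SVD, and let the columns of $\hat U_2$ be an orthonormal basis of the orthogonal complement of the range of $X+E$. Then $\hat U_2^\top U_1=-\hat U_2^\top EVA^{-1}$, and (F1) gives
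\[
\sin\theta(E)\wm\big(s_i(E)/a_i\big)_{i=1}^m .
\]
Take $x_i=s_i(E)$ and $y=0$ in \eqref{eq:attack}. Then $\lambda_i^+>0=\lambda_i^-$ in \eqref{eq:block}, so the angles are $\arcsin(s_i(E)/a_i)$. By (F3), this attack is at least as good as $E$ for every admissible distance.

\section{Closed-form strategies and examples}\label{sec:ex}
In this section, we return to $k<\min(d,n)$ and apply Theorem~\ref{thm:main} to three common norms.

\subsection{Nuclear norm and rank-one budgets}
If $\|E\|_*\le\eta$, then $s(E)\wm(\eta,0,\ldots,0)$. This vector has only one pairing, so we obtain the following.

\begin{proposition}
Let $\eta<\delta_-$. Among all attacks with $\|E\|_*\le\eta$, the rank-one attack $\eta\,q_1'w_1^\top$, given by $x=(\eta,0,\ldots,0)$ and $y=0$, maximizes every admissible distance. Its angles are $\theta_2=\cdots=\theta_m=0$ and
\[
\theta_1=\tfrac12\arcsin(\eta/\delta_-)+\tfrac12\arcsin(\eta/\delta_+).
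\]
\end{proposition}

The nuclear and Frobenius norms agree on rank-one matrices. This formula is therefore also the optimal value of the rank-one problem in \cite{llc}.

\subsection{Frobenius norm budget}
The ball $\|E\|_F\le\eta$ is subcritical exactly when $\eta<\delta_-/\sqrt2$, which we assume. For numbers $x\ge y\ge0$ with $e=x^2+y^2\le\eta^2$, put $p=x+y$ and $q=x-y$, so that $p^2+q^2=2e$. The Cauchy--Schwarz inequality gives
\begin{align*}
\delta_-\delta_+\cos 2F_1(x,y)
&=\sqrt{(\delta_-^2-2e+q^2)(\delta_+^2-2e+p^2)}-pq\\
&\ge\sqrt{(\delta_-^2-2e)(\delta_+^2-2e)},
\end{align*}
with equality if $p^2(\delta_-^2-2e)=q^2(\delta_+^2-2e)$. Hence
\[
\sin^2F_1(x,y)\le K(e):=\frac12-\frac12\sqrt{(1-2e/\delta_-^2)(1-2e/\delta_+^2)} .
\]
The geometric mean of two positive affine functions is concave, so $K$ is convex. It is also increasing with $K(0)=0$, and hence superadditive. For a pairing of $s(E)$ with $\|E\|_F\le\eta$, Lemma~\ref{lem:f} now gives
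\[
\sum_i\sin^2F_i(x_i,y_i)\le\sum_iK(x_i^2+y_i^2)\le K(\eta^2).
\]
Thus the squared sines are weakly majorized by $(K(\eta^2),0,\ldots,0)$. The equality case above attains this vector, and (F3) yields the following.

\begin{proposition}
Let $\eta<\delta_-/\sqrt2$. Among all attacks with $\|E\|_F\le\eta$, every distance of type II is maximized by the nested attack with $x_i=y_i=0$ for $i>1$ and
\[
x_1\pm y_1=\eta\sqrt{\frac{2(\delta_\pm^2-2\eta^2)}{\delta_+^2+\delta_-^2-4\eta^2}} .
\]
Its angles satisfy $\theta_2=\cdots=\theta_m=0$ and $\cos2\theta_1=\sqrt{(1-2\eta^2/\delta_-^2)(1-2\eta^2/\delta_+^2)}$.
\end{proposition}

This angle is the one found in \cite[Sec.~IV]{llc}, where the parameter $w$ equals $\frac14\cos^22\theta_1$. We have thus recovered that result without using its reduction to two coordinates, and shown that one attack is optimal for all the distances in the table at once.

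\subsection{Spectral norm budget with a rank constraint}
Suppose $\|E\|_2\le\eta<\delta_-/2$ and $\mathrm{rank}(E)\le r$. We apply Theorem~\ref{thm:main} to the vector $s$ with $r$ entries equal to $\eta$ and the rest zero. A pairing is then determined by the number $j$ of nonzero entries of $y$.

\begin{proposition}\label{prop:spec}
Let $r'=\min(r,m+m')$. For each admissible distance there is an integer $j$ with $\max(0,r'-m)\le j\le\min(m',r'/2)$ such that an optimal attack has angles
\[
\theta_i=\begin{cases}
\frac12\arcsin\dfrac{2\eta}{\sigma_{k+1-i}-\sigma_{k+i}},& i\le j,\\[2mm]
F_i(\eta,0),& j<i\le r'-j,\\
0,& i>r'-j .
\end{cases}
\]
Every $j$ in this range gives an attack within the budget. Without a rank constraint, the only choice is $j=m'$, and the same attack maximizes every admissible distance.
\end{proposition}

\subsection{Examples}
In the following examples, $d=n=4$ and $k=2$.

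The first shows the effect of the singular values away from the gap. Let $X=\diag(5,4,3,2)$ and $\|E\|_2\le0.4$. The optimal angles are approximately $(0.464,0.135)$, and the largest chordal distance is $0.467$. For $X=\diag(4,4,3,3)$, which has the same $\sigma_k$ and $\sigma_{k+1}$, it is $0.632$.

The second shows that the best pairing depends on the distance. Let $X=\diag(1,1,0,0)$, $\|E\|_2\le0.3$ and $\mathrm{rank}(E)\le2$. Proposition~\ref{prop:spec} leaves the candidates $(0.322,0)$ and $(0.305,0.305)$. The former is optimal for the Asimov distance. The latter is optimal for the chordal distance, with value $0.424$ against $0.316$.

The third shows that subcriticality cannot simply be dropped from Theorem~\ref{thm:main}. Let $X=\diag(4,3,2,0)$, and allow attacks of rank at most one and norm at most $\sqrt{10}$. Take $E=(u_4-2u_2)(v_1+v_2)^\top$. The first two columns of $X+E$ have Gram matrix $\left[\begin{smallmatrix}21&-1\\-1&2\end{smallmatrix}\right]$. One eigenvalue exceeds $4$, the other is below $4$, and $(1,-1)^\top$ is not an eigenvector. Hence the learned subspace is spanned by $u_3$ and an orthogonal vector with nonzero fourth coordinate. The chordal distance exceeds $1$.

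In comparison, a rank-one attack confined to the index pair $(2,3)$ leaves the learned subspace orthogonal to $u_4$. One confined to the pair $(1,4)$ gives a subspace that contains $u_2$ or is orthogonal to $u_3$. In each case the subspace shares a line with $\mathrm{span}(u_1,u_2)$, so the chordal distance is at most $1$.

\section{Conclusion}\label{sec:con}
We have found the largest Asimov distance that an adversary can cause under any budget on the singular values of the attack. For subcritical budgets, we have shown that nested attacks are optimal for every admissible distance, and we have computed them for the nuclear, Frobenius and spectral norms. It remains open to find the optimal attack for distances such as the chordal distance once the budget allows a right angle.

\appendices
\section{Proof of Theorem~\ref{thm:maj}}\label{app:maj}
The matrix
\[
(I-P)EQ+PE(I-Q)=\tfrac12\big[E-(2P-I)E(2Q-I)\big]
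\]
has as its nonzero singular values those of the two summands on the left. Since $2P-I$ and $2Q-I$ are orthogonal, (F1) gives $(x,y)\wm s(E)$. Also, $PE(I-Q)$ has rank at most $n-k$. Hence $x,y$ are feasible.

Write $\theta=\theta(E)$. Let $\psi$ list the $m$ largest principal angles between the leading right singular subspaces of $X$ and $X+E$, in nonincreasing order. With $\varphi,\chi$ as in \eqref{eq:phichi}, define the vectors
\[
\xi=\sin\varphi\cos\chi,\quad \zeta=\cos\varphi\sin\chi,\quad
c^+=\cos\varphi\cos\chi,\quad c^-=\sin\varphi\sin\chi .
\]
We have $c_i^-\ge0$ and $c_i^+-c_i^-=\cos\alpha_i>0$. Solving \eqref{eq:xy} gives
\begin{equation}\label{eq:xi}
\xi=\frac{x/a+by/a^2}{1-(b/a)^2},\qquad
\zeta=\frac{y/a+bx/a^2}{1-(b/a)^2}.
\end{equation}
The vectors $x$, $y$, $b$ and $1/a$ are ordered, and $b_1/a_1<1$. Hence $\xi$ and $\zeta$ are ordered. Below, all lists of singular values are cut to their first $m$ entries, which preserves $\wm$.

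The proof has four steps. We derive an inequality with the unknown angles on both sides, locate the largest angles by continuity, solve the inequality by iteration, and return to $\theta$.

\emph{Step 1: an implicit inequality.} In this step we assume $\theta_1,\psi_1<\pi/2$. In the singular bases of $X$, write $X=\diag(A,B)$, where $A=\diag(\sigma_1,\ldots,\sigma_k)$ and $B\in\R^{(d-k)\times(n-k)}$. Then $s(A^{-1})=1/a$ and $s(B)=b$. By the assumption, the ranges of $P$ and $Q$ are graphs of matrices $T\in\R^{(d-k)\times k}$ and $S\in\R^{(n-k)\times k}$. Orthonormal bases of the ranges of $P$, $I-P$, $Q$ and $I-Q$ are
\begin{align*}
\hat U_1&=\begin{bmatrix}I\\T\end{bmatrix}(I+T^\top T)^{-1/2},&
\hat U_2&=\begin{bmatrix}-T^\top\\I\end{bmatrix}(I+TT^\top)^{-1/2},\\
\hat V_1&=\begin{bmatrix}I\\S\end{bmatrix}(I+S^\top S)^{-1/2},&
\hat V_2&=\begin{bmatrix}-S^\top\\I\end{bmatrix}(I+SS^\top)^{-1/2}.
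\end{align*}
In particular, $s(T)=\tan\theta$ and $s(S)=\tan\psi$.

Put $M=\hat U_2^\top E\hat V_1$ and $N=\hat V_2^\top E^\top\hat U_1$, so that $s(M)=x$ and $s(N)=y$. The identities $\hat U_2^\top(X+E)\hat V_1=0$ and $\hat V_2^\top(X+E)^\top\hat U_1=0$ read
\begin{align*}
TA&=BS+(I+TT^\top)^{1/2}M(I+S^\top S)^{1/2},\\
SA&=B^\top T+(I+SS^\top)^{1/2}N(I+T^\top T)^{1/2}.
\end{align*}
Let $h=\sec\theta\sec\psi$, an ordered vector. Multiplying on the right by $A^{-1}$ and using (F1) and (F4), we get
\[
\tan\theta\wm\frac{xh+b\tan\psi}{a},\qquad
\tan\psi\wm\frac{yh+b\tan\theta}{a}.
\]
All vectors here are ordered, so we may substitute the second relation into the first:
\[
\tan\theta\wm(x/a+by/a^2)\,h+(b/a)^2\tan\theta .
\]
Substitute this relation into itself repeatedly. The remainder tends to zero because $b_1/a_1<1$. Summing the geometric series with \eqref{eq:xi}, and arguing in the same way for $\psi$, we obtain
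\begin{equation}\label{eq:tan}
\tan\theta\wm\xi h,\qquad \tan\psi\wm\zeta h .
\end{equation}
Apply the convex increasing function $t\mapsto\sqrt{1+t^2}$, $t\ge0$, to both relations and multiply them. This gives
\begin{equation}\label{eq:self}
h\wm\Gamma(h),
\end{equation}
where $\Gamma(h)=(\Gamma_i(h_i))_{i=1}^m$ and $\Gamma_i(t)=\sqrt{(1+\xi_i^2t^2)(1+\zeta_i^2t^2)}$.

\emph{Step 2: the largest angles.} Since $\xi\zeta=c^+c^-$ and $\xi^2+\zeta^2+(c^+)^2+(c^-)^2=1$,
\begin{equation}\label{eq:factor}
\Gamma_i(t)^2-t^2=\big(1-(c_i^+t)^2\big)\big(1-(c_i^-t)^2\big).
\end{equation}
Therefore, for $t>0$,
\begin{equation}\label{eq:interval}
\Gamma_i(t)<t\quad\Longleftrightarrow\quad c_i^-<1/t<c_i^+ .
\end{equation}
For any subcritical attack, put $\kappa=\cos\theta_1\cos\psi_1$. We claim that $\kappa\notin(c_1^-,c_1^+)$. If $\kappa=0$, this follows from $c_1^-\ge0$. If $\kappa>0$, Step 1 applies, and \eqref{eq:self} gives $h_1\le\Gamma_1(h_1)$ with $h_1=1/\kappa$. The claim then follows from \eqref{eq:interval}.

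Apply the claim to the attacks $\tau E$, $0\le\tau\le1$. By \eqref{eq:gap}, the projectors $P,Q$ are continuous in $\tau$, and hence so are $x_1$, $y_1$, $c_1^\pm$ and $\kappa$. The function $\kappa-(c_1^-+c_1^+)/2$ never vanishes, and it equals $1/2$ at $\tau=0$. It is therefore positive at $\tau=1$, and the claim forces $\kappa\ge c_1^+>0$. Thus the assumption of Step 1 always holds, and every $h_i$ lies in the interval $J=[0,1/c_1^+]$.

\emph{Step 3: iteration.} By (F3) and (F4), the map $\Gamma$ sends ordered vectors to ordered vectors and preserves $\wm$ between them. So \eqref{eq:self} gives
\begin{equation}\label{eq:chain}
h\wm\Gamma(h)\wm\Gamma(\Gamma(h))\wm\cdots .
\end{equation}
Each $\Gamma_i$ is continuous and nondecreasing on $J$. It maps $J$ into itself, because $\Gamma_i\le\Gamma_1$ and $\Gamma_1(1/c_1^+)=1/c_1^+$. The iterates of $h_i$ therefore form a monotone sequence converging to a fixed point of $\Gamma_i$ in $J$.

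From $\Gamma_i\le\Gamma_1$ and \eqref{eq:interval}, we have $(c_1^-,c_1^+)\subset(c_i^-,c_i^+)$. Hence $c_i^-<c_1^+$, so $c_i^-t<1$ on $J$. By \eqref{eq:factor}, the fixed point must be $1/c_i^+$. Passing to the limit in \eqref{eq:chain}, we conclude that $1/c^+$ is ordered and
\[
h\wm 1/c^+ .
\]

\emph{Step 4: the left angles.} The vectors $\tan\varphi=\xi/c^+$ and $\tan\chi=\zeta/c^+$ are ordered, and hence so are $\varphi$ and $\chi$. By \eqref{eq:tan} and Step 3, $\tan\psi\wm\tan\chi$. By (F3), $\sec\psi\wm\sec\chi$. Using \eqref{eq:tan} once more,
\[
\tan\theta\wm\xi\sec\psi\sec\theta\wm\xi\sec\chi\sec\theta=\sin\varphi\sec\theta .
\]
Both ends are ordered, so the numbers
\[
\omega_i=\frac{\sin\varphi_i-\sin\theta_i}{\cos\theta_i}
\]
have nonnegative partial sums. Concavity of the sine on $[0,\pi/2]$ gives $\varphi_i-\theta_i\ge\omega_i$. This proves $\theta\wm\varphi$.

For the squared sines, note that
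\[
\sin^2\varphi_i-\sin^2\theta_i\ge2\sin\theta_i(\sin\varphi_i-\sin\theta_i)=\omega_i\sin2\theta_i .
\]
By (F4), it suffices to show that $\sin2\theta$ is ordered. This is trivial for $m=1$. For $m\ge2$ it follows once $\theta_1+\theta_2\le\pi/2$, because $\sin2\theta_i-\sin2\theta_j=2\cos(\theta_i+\theta_j)\sin(\theta_i-\theta_j)$.

Let $z_1\ge z_2$ be the two largest entries of $(x,y)$. One of $x_1,y_1$ equals $z_1$, and the other three of $x_1,y_1,x_2,y_2$ are at most $z_2$. By $\theta\wm\varphi$ and Lemma~\ref{lem:f},
\begin{align*}
\theta_1+\theta_2&\le f_1(z_1,z_2)+f_1(z_2,z_2)\\
&\le\frac12\Big[\arcsin\frac{z_1+z_2}{\delta_-}+\arcsin\frac{z_1-z_2}{\delta_-}+\arcsin\frac{2z_2}{\delta_-}\Big]\\
&\le\arcsin\frac{z_1+z_2}{\delta_-}<\frac\pi2 .
\end{align*}
The last line uses the superadditivity of $\arcsin$ on $[0,1]$. The theorem follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
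Write $D=g\circ L$, where $L(\theta)$ is $\Phi(\theta)$ or $\Phi(\sin^2\theta)$. Since $g$ is nondecreasing, it suffices to bound $L$. Identify feasible vectors $x,y$ with $z=(x_1,\ldots,x_m,y_1,\ldots,y_{m'})$. The feasible $z$ form a convex set that contains every permutation of $\bar s=(s_1,\ldots,s_{m+m'})$. On this set, define
\[
\Psi(z)=L\big(f_1(x_1,y_1),\ldots,f_m(x_m,y_m)\big).
\]
By Lemma~\ref{lem:f} and the properties of $\Phi$, the function $\Psi$ is convex and nondecreasing in each variable.

First, let $s(E)\wm s$. Then $E$ is subcritical. Theorem~\ref{thm:maj}, (F3) and $F_i\le f_i$ give a feasible $z\wm\bar s$ with $L(\theta(E))\le\Psi(z)$. By (F3), $z$ lies entrywise below a convex combination of permutations of $\bar s$. Hence $\Psi(z)\le\Psi(\tilde z)$ for some permutation $\tilde z=(\tilde x,\tilde y)$ of $\bar s$. Each $f_i$ is symmetric, so we may assume $\tilde x\ge\tilde y$. Proposition~\ref{prop:nested} then shows that $\Psi(\tilde z)=L(\theta(\tilde E))$ for $\tilde E=E(\tilde x,\tilde y)$.

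Second, we sort $\tilde x$ and $\tilde y$ by applying Theorem~\ref{thm:maj} to $\tilde E$. By the construction in Section~\ref{sec:nested}, the two matrices in that theorem are $\sum_i\tilde x_iq_i'w_i^\top$ and $\sum_i\tilde y_iq_iw_i'^\top$. Their singular values are the nonincreasing rearrangements $x^\downarrow$ and $y^\downarrow$ of $\tilde x$ and $\tilde y$. Since $\tilde x\ge\tilde y$ implies $x^\downarrow\ge y^\downarrow$, these form a pairing of $s$. Therefore
\[
L(\theta(E))\le L(\theta(\tilde E))\le L\big(F_1(x_1^\downarrow,y_1^\downarrow),\ldots,F_m(x_m^\downarrow,y_m^\downarrow)\big),
\]
and so $D(\theta(E))\le D^*(s)$.

Finally, the nested attack of any pairing has singular values $\bar s$ followed by zeros. For a maximizing pairing it attains $D^*(s)$, by Proposition~\ref{prop:nested}. If $s=s(E)$ for some $E\in\Bud$, this attack also belongs to $\Bud$. For a subcritical budget, the maximum in \eqref{opt} exists by compactness and continuity. Applying the bound to a maximizer, and the attainment to every member of $\Bud$, proves the last assertion.

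\begin{thebibliography}{99}
\bibitem{llc} F.~Li, L.~Lai, and S.~Cui, ``On the adversarial robustness of subspace learning,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1908.06210.
\bibitem{candes} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
\bibitem{pimentel} D.~L. Pimentel-Alarc\'on, A.~Biswas, and C.~R. Sol\'is-Lemus, ``Adversarial principal component analysis,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 2363--2367.
\bibitem{lllw} Y.~Li, F.~Li, L.~Lai, and J.~Wu, ``On the adversarial robustness of principal component analysis,'' in \emph{Proc. IEEE ICASSP}, 2021.
\bibitem{awasthi} P.~Awasthi, X.~Chen, and A.~Vijayaraghavan, ``Estimating principal components under adversarial perturbations,'' in \emph{Proc. COLT}, 2020.
\bibitem{dk} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp. 1--46, 1970.
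\bibitem{wedin} P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT}, vol.~12, pp. 99--111, 1972.
\bibitem{yws} Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, 2015.
\bibitem{cz} T.~T. Cai and A.~Zhang, ``Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{stewart} G.~W. Stewart, ``Error and perturbation bounds for subspaces associated with certain eigenvalue problems,'' \emph{SIAM Rev.}, vol.~15, pp. 727--764, 1973.
\bibitem{lw} H.~Lyu and R.~Wang, ``An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications,'' arXiv:2011.07669, 2020.
\bibitem{msz} P.~Massey, D.~Stojanoff, and S.~Z\'arate, ``Majorization bounds for Ritz values of self-adjoint matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~41, 2020.
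\bibitem{qzl} L.~Qiu, Y.~Zhang, and C.-K. Li, ``Unitarily invariant metrics on the Grassmann space,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, 2005.
\bibitem{yl} K.~Ye and L.-H. Lim, ``Schubert varieties and distances between subspaces of different dimensions,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~37, 2016.
\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\end{thebibliography}
\end{document}
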